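# Positive, k-monotone and convex extensions of symmetric incomplete games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černý, Bok, Hartman and Hladík studied the symmetric convex extensions of an incomplete cooperative game whose known values depend only on coalition size. We go beyond each of the two requirements, convexity and symmetry, in turn. We assume that the worths of the grand coalition and of at least one other nonempty coalition are known.

The first part treats symmetric extensions that are positive, or $k$-monotone for any $k\ge2$. We characterise extendability, show that two extreme games determine the lower and the upper game, describe all extreme games, and list them in output-polynomial time. For convex games this corrects the earlier description, which gives fewer than $n$ extreme games for $n$ players. There can be exponentially many.

The second part treats convex extensions that need not be symmetric, when all coalitions of the given sizes are known. We characterise their restrictions to the intervals of a maximal chain of known coalitions and obtain the lower and the upper game in closed form. Summed over coalition sizes, the range of possible worths is exactly twice the range over symmetric extensions.

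## 1. Introduction and motivation

An incomplete cooperative game specifies the worth of only some coalitions. The model is due to Willson [22]. Masuya and Inuiguchi [15] asked which complete games of a given class agree with such data, mainly when the singletons and the grand coalition are known.

Černý, Bok, Hartman and Hladík [5] took up this question for positive and convex games. For positive extensions, they gave a certificate of non-extendability and showed that a game is extreme exactly when its set of zero dividends is maximal. For symmetric convex extensions, they gave an extendability criterion, the lower and the upper game, and a list of extreme games. They presented symmetric positive extensions as a difficult case, and proposed the symmetric convex extensions as an approximation of all convex ones.

Later, Černý and Grabisch [6] treated games in which the known coalitions are those containing a fixed player. Černý [4] described positive extensions by a procedure that assigns dividends. Černý, Sychrovský, Úradník and Černý [7] found tight bounds for several classes of subadditive functions, including symmetric submodular ones. Certificates of non-extendability to general submodular functions appear in [2, 19].

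### 1.1. Motivation

Symmetric observations need not come from a symmetric game. It is therefore important to know how much is lost by considering only symmetric extensions. It is also natural to ask whether the results on symmetric convex games persist under the stronger conditions that lead from convexity to positivity. To our knowledge, neither question has been answered.

### 1.2. Main results and structure of the paper

Our results assume that the grand coalition and some other nonempty coalition are known. Except in Corollary 2, the known values are symmetric.

- Section 2 fixes the notation and recalls the results of [5] that we use.
- Section 3 treats symmetric $k$-monotone and symmetric positive extensions. It settles extendability (Theorem 2), the lower and the upper game (Theorem 3) and the extreme games (Theorem 4).
- Section 4 specialises these results. It shows that the list of extreme games in [5, Theorem 17] is incomplete. For $n=3q+1$, there can be at least $3^q$ extreme games where that list has $2q+1$.
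- Section 5 treats all convex extensions when every coalition of a known size is known. Theorem 5 describes their structure along a chain, and Theorem 6 gives their lower and upper games and the factor two.
- Section 6 concludes with a limitation of this factor and open questions.

## 2. Preliminaries

### 2.1. Classical cooperative games

Let $N=\{1,\dots,n\}$. A *game* is a function $w\colon2^N\to\mathbb R$ with $w(\emptyset)=0$. We write $a$ for $\{a\}$. The numbers $w(S\cup a)-w(S)$ with $a\notin S$ are the *marginal contributions* of $w$. A *marginal vector* records the contributions of the players as they enter in a fixed order. The *core* consists of the vectors $y\in\mathbb R^N$ with $\sum_{a\in S}y_a\ge w(S)$ for all $S$, with equality for $S=N$.

A game is *convex* if $w(S)+w(T)\le w(S\cup T)+w(S\cap T)$ for all $S,T$. In a convex game, the marginal contribution of each player is non-decreasing in $S$, and the core is the convex hull of the marginal vectors [20].

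**Definition 1.** Let $2\le k\le n$. A game $w$ is *$k$-monotone* if
$$\sum_{R\subseteq A}(-1)^{|A\setminus R|}\,w(S\cup R)\ge0 \tag{1}$$
for all disjoint $A,S$ with $2\le|A|\le k$. For $S=\emptyset$, the sum in (1) is the *dividend* of $A$. A game is *positive* if the dividends of all nonempty coalitions are non-negative.

Convexity is the same as 2-monotonicity. The sum in (1) is the total dividend of the coalitions between $A$ and $A\cup S$. Hence the positive games are exactly the non-negative $n$-monotone games.

A game is *symmetric* if $w(S)=s(|S|)$ for some sequence $s$, and we then identify it with $s$. Put $\nabla s(t)=s(t)-s(t-1)$. A symmetric game is $k$-monotone if and only if $\nabla^js(t)\ge0$ whenever $2\le j\le\min(k,t)$.

### 2.2. Incomplete cooperative games

An *incomplete game* $(N,\mathcal K,v)$ consists of a family $\mathcal K\subseteq2^N$ containing $\emptyset$ and a function $v\colon\mathcal K\to\mathbb R$ with $v(\emptyset)=0$. An *extension* is a game that agrees with $v$ on $\mathcal K$. For a class $D$ of games, $D(v)$ denotes the set of extensions in $D$, and $v$ is *$D$-extendable* if this set is nonempty. The extreme points of $D(v)$ are its *extreme games*. Its pointwise minimum and maximum are its *lower* and *upper game*. We write $C^n$ for the convex games and $C^n_\sigma$ for the symmetric convex games.

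The incomplete game is *symmetric* if $v(S)=\sigma(|S|)$ for a function $\sigma$ on the set $\mathcal X$ of sizes occurring in $\mathcal K$. Unless stated otherwise, $v$ is symmetric. We always assume that
$$\mathcal X=\{x_0,\dots,x_m\},\qquad 0=x_0<x_1<\dots<x_m=n,\qquad m\ge2 .$$
This is the case in which [5] describes the extreme games. Define the slopes
$$\mu_i=\frac{\sigma(x_i)-\sigma(x_{i-1})}{x_i-x_{i-1}}\quad(1\le i\le m),\qquad \mu_0=-\infty,\qquad\mu_{m+1}=+\infty .$$

**Theorem 1** ([5, Theorems 15 and 16, Proposition 2]). *The set $C^n_\sigma(v)$ is nonempty if and only if $\mu_1\le\dots\le\mu_m$, and it is bounded. If it is nonempty and $t=x_{i-1}+p=x_i-q$ with $p,q>0$, its lower and upper games satisfy*
$$\underline s(t)=\max\{\sigma(x_{i-1})+p\mu_{i-1},\ \sigma(x_i)-q\mu_{i+1}\},\qquad \overline s(t)=\sigma(x_{i-1})+p\mu_i .$$

## 3. Symmetric positive and k-monotone extensions

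Fix $k$ with $2\le k\le n$. In this section, $D$ is one of two classes:

- the symmetric $k$-monotone games, in which case we put $F=\{1\}$;
- the non-negative symmetric $k$-monotone games, in which case we put $F=\emptyset$.

The first class with $k=2$ is $C^n_\sigma$. The second with $k=n$ is the class of symmetric positive games. Since $D\subseteq C^n_\sigma$, the polyhedron $D(v)$ is bounded.

In place of dividends, we use the coordinates
$$d_t(s)=\nabla^{\min(k,t)}s(t),\qquad t\in N .$$
Define an $n\times n$ matrix $G$ by $G(x,t)=0$ for $t>x$ and, for $t\le x$,
$$G(x,t)=\binom xt\ \text{ if }t<k,\qquad G(x,t)=\binom{x-t+k-1}{k-1}\ \text{ if }t\ge k .$$
Its submatrix with rows $Y$ and columns $B$ is denoted by $G[Y,B]$.

**Lemma 1.**

1. *Every symmetric game satisfies $s(x)=\sum_tG(x,t)\,d_t(s)$.*
2. *We have $s\in D$ if and only if $d_t(s)\ge0$ for all $t\notin F$.*
3. *For subsets $Y=\{y_1<\dots<y_r\}$ and $B=\{t_1<\dots<t_r\}$ of $N$, we have $\det G[Y,B]\ge0$. The inequality is strict if and only if $t_i\le y_i$ for all $i$, and $t_i\ge y_{i-k}+k$ for all $i>k$.*

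For $k=n$, the third part is due to Gessel and Viennot [10]. In general it is a variant of the Schoenberg–Whitney condition for discrete splines [12]. The appendix gives a proof by the method of [10].

Put $X_r=\{x_1,\dots,x_r\}$, and define the integer intervals
$$I_i=[\,i,\ x_i\,]\ \text{ for }i\le k,\qquad I_i=[\,x_{i-k}+k,\ x_i\,]\ \text{ for }i>k\qquad(1\le i\le m).$$
For a set $Y$, let $\varepsilon_Y(x)=(-1)^{|\{y\in Y:\,y>x\}|}$.

**Definition 2.** Let $1\le r\le m$. An $r$-set $B=\{t_1<\dots<t_r\}$ is *admissible* if $F\subseteq B$ and $t_i\in I_i$ for all $i$. It is *even* if $\varepsilon_B(t)=1$ for all $t\in N\setminus B$, and *odd* if $\varepsilon_B(t)=-1$ for all $t\in N\setminus B$.

For an admissible $r$-set $B$, Lemma 1 gives a unique symmetric game that agrees with $\sigma$ on $X_r$ and whose coordinates vanish outside $B$. It is
$$s_B(x)=G[x,B]\;G[X_r,B]^{-1}\,\big(\sigma(x_1),\dots,\sigma(x_r)\big)^{\mathsf T}.$$
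This game need not belong to $D$.

The next lemma adapts the principal representations of Markov and Krein [13] and Prékopa's description of dual feasible bases in discrete moment problems [17]. Those results rest on nonvanishing determinants, whereas many minors of $G$ are zero. For bounds on higher-order convex interpolants on the real line, see Pinkus and Wulbert [16].

**Lemma 2.** *Let $1\le r\le m$, and let $D_r$ be the set of games in $D$ that agree with $\sigma$ on $X_r$.*

1. *If $B$ is an even admissible $r$-set, then $\varepsilon_{X_r}(x)\,(s(x)-s_B(x))\ge0$ for all $s\in D_r$ and $x\in N$. If $B$ is odd, the reverse inequality holds.*
2. *If $D_r\ne\emptyset$, then $s_B\in D_r$ for some even admissible $r$-set $B$. For $r=m$, this also holds for some odd one.*

*Proof.* Let $B$ be any admissible $r$-set. For $t\in N\setminus B$, let $h_t$ be the unique symmetric game that vanishes on $X_r$, has $d_t(h_t)=1$, and has zero coordinates outside $B\cup t$. Every $s\in D_r$ satisfies
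$$s=s_B+\sum_{t\notin B}d_t(s)\,h_t. \tag{2}$$
The coefficients are non-negative because $F\subseteq B$. For $x\in N\setminus X_r$, Cramer's rule gives
$$\det G[X_r\cup x,\,B\cup t]=\varepsilon_{X_r}(x)\,\varepsilon_B(t)\,h_t(x)\,\det G[X_r,B].$$
By Lemma 1,
$$\varepsilon_{X_r}(x)\,\varepsilon_B(t)\,h_t(x)\ge0. \tag{3}$$
The first part follows from (2) and (3).

For the second part, begin with $r=m$. Minimise
$$\Phi(s)=\sum_{x\in N\setminus X_m}\varepsilon_{X_m}(x)\,s(x)$$
over the nonempty polytope $D(v)$. In the coordinates $d_t$, this is a linear program in standard form, once we eliminate $d_1$ when it is free. The simplex method yields a feasible basis with non-negative reduced costs. That is, there is an admissible $m$-set $B$ with $s_B\in D(v)$ and $\Phi(h_t)\ge0$ for all $t\notin B$.

Since $h_t\ne0$, summing (3) over $x$ gives $\varepsilon_B(t)\Phi(h_t)>0$. Hence $B$ is even. Maximising $\Phi$ gives an odd set in the same way.

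If $2\le r<m$, apply the case just proved with $x_r$ in place of $n$ and $\min(k,x_r)$ in place of $k$. This changes neither the first $x_r$ coordinates nor the corresponding submatrix of $G$. The resulting set $B$ remains even in $N$, because $\varepsilon_B(t)=1$ for $t>x_r$. If $r=1$, take $B=\{1\}$, for which $s_B(x)=\mu_1x$. ∎

### 3.1. Extendability

**Theorem 2.** *A symmetric incomplete game is $D$-extendable if and only if*
$$\sigma(x_{r+1})\ge s_B(x_{r+1})$$
*for every $r\in\{1,\dots,m-1\}$ and every even admissible $r$-set $B$, and in addition $\sigma(x_1)\ge0$ when $F=\emptyset$.*

*Proof.* Necessity follows from Lemma 2(1), since $\varepsilon_{X_r}(x_{r+1})=1$.

For sufficiency, we show by induction that every $D_r$ is nonempty. The set $D_1$ contains $x\mapsto\mu_1x$. If $r<m$ and $D_r\ne\emptyset$, choose an even $B$ with $s_B\in D_r$ by Lemma 2(2). Increase the coordinate $d_{x_{r+1}}$ of $s_B$ by $\sigma(x_{r+1})-s_B(x_{r+1})\ge0$. As $G$ is lower triangular with unit diagonal, the result lies in $D_{r+1}$. ∎

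### 3.2. The lower game and the upper game

The lower game need not be an extension [5]. Nevertheless, two extensions always attain all the bounds between them.

**Theorem 3.** *Let $v$ be symmetric and $D$-extendable, and put $\varepsilon=\varepsilon_{X_m}$. Define symmetric games $s^{\rm e}$ and $s^{\rm o}$ by*
$$\varepsilon(x)s^{\rm e}(x)=\max_{B\text{ even}}\varepsilon(x)s_B(x),\qquad \varepsilon(x)s^{\rm o}(x)=\min_{B\text{ odd}}\varepsilon(x)s_B(x),$$
*where $B$ ranges over admissible $m$-sets. Both are extreme games of $D(v)$. The lower game of $D(v)$ is $\min\{s^{\rm e},s^{\rm o}\}$ and the upper game is $\max\{s^{\rm e},s^{\rm o}\}$. For rational $\sigma$, all four games can be computed in time polynomial in $n$ and the encoding length of $\sigma$.*

*Proof.* Choose an even $B^*$ with $s_{B^*}\in D(v)$. Lemma 2(1) with $s=s_{B^*}$ shows that $B^*$ attains the maximum for every $x$. Thus $s^{\rm e}=s_{B^*}\in D(v)$, and similarly $s^{\rm o}\in D(v)$. The same lemma gives
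$$\varepsilon(x)s^{\rm e}(x)\le\varepsilon(x)s(x)\le\varepsilon(x)s^{\rm o}(x)\qquad(s\in D(v),\ x\in N).$$
This identifies the lower and the upper game. It also shows that $s^{\rm e}$ is the unique minimiser of $\Phi$ and $s^{\rm o}$ the unique maximiser. Hence both are extreme, and each solves a linear program with $n$ variables. ∎

### 3.3. Extreme games

Put $J(s)=F\cup\{t:d_t(s)\ne0\}$. The following criterion reads extremality from $J(s)$ alone. In contrast with the criterion for positive extensions in [5, Theorem 7], it requires no comparison with other extensions.

**Theorem 4.** *Let $v$ be symmetric and $D$-extendable.*

1. *A game $s\in D(v)$ is extreme if and only if $J(s)$ is contained in an admissible $m$-set. Consequently,*
$$D(v)=\operatorname{conv}\{\,s_B:\ B\text{ is an admissible }m\text{-set and }d_t(s_B)\ge0\text{ for }t\in B\setminus F\,\},$$
*and every game in the braces is extreme.*
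2. *For rational $\sigma$, the extreme games can be listed in time polynomial in their number, $n$, and the encoding length of $\sigma$.*

*Proof.* By Lemma 1, $D(v)$ is given by $G[X_m,N]\,d=\sigma|_{X_m}$ and $d_t\ge0$ for $t\notin F$. A point $s$ can be moved slightly in both directions $\pm h$ exactly when $h$ lies in the kernel of $G[X_m,N]$ and is supported in $J(s)$. Thus $s$ is extreme if and only if the columns indexed by $J(s)$ are linearly independent.

The matrix has rank $m$, since $\det G[X_m,X_m]=1$. By Lemma 1(3), its column bases containing $F$ are the admissible $m$-sets. Finally, $J(s)\subseteq B$ implies $s=s_B$. This proves the first part.

The second part needs more care, because many admissible sets may give the same game or a game outside $D$. It is proved in the appendix. ∎

**Proposition 1.** *For every $\mathcal X$ and each class $D$, there is a function $\sigma$ for which $D(v)$ has at least $\prod_{i=2}^m(x_i-x_{i-1})$ extreme games.*

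*Proof.* Put $M=2^{n+1}$ and $\sigma(x_i)=M^i$ for $i\ge1$. Let $t_1=1$, and choose any $t_i\in(x_{i-1},x_i]$ for $i\ge2$. For $B=\{t_1,\dots,t_m\}$, the matrix $G[X_m,B]$ is lower triangular, with entries in $[1,2^n]$ on and below the diagonal. In particular, $B$ is admissible.

Since $2^n\sum_{1\le j<i}M^j<M^i$, forward substitution gives $0<d_{t_i}(s_B)\le M^i$ for all $i$. Hence $s_B$ is an extreme game with $J(s_B)=B$, and different choices give different games. ∎

## 4. Application to symmetric convex and symmetric positive games

### 4.1. Symmetric convex extensions

Call $y\in\{1,\dots,n-1\}$ a *kink* of $s$ if $2s(y)<s(y-1)+s(y+1)$. For $k=2$, this means $d_{y+1}(s)>0$. Substituting $y_i=t_{i+1}-1$ in Theorem 4 gives the following.

**Corollary 1.** *A game $s\in C^n_\sigma(v)$ is extreme if and only if its kinks are contained in a set of integers $y_1<\dots<y_{m-1}$ with $x_{i-1}<y_i<x_{i+1}$ for all $i$.*

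Theorem 17 of [5] lists $\overline s$ and one further game for each unknown size, and states that there are no other extreme games. The next example shows that this statement is false.

**Example 1.** Let $n=5$ and $\mathcal X=\{0,1,4,5\}$, with $\sigma(1)=0$, $\sigma(4)=6$ and $\sigma(5)=10$. A symmetric convex extension has increments $(0,a,b,c,4)$, where $0\le a\le b\le c\le4$ and $a+b+c=6$. These triples form a quadrilateral with vertices
$$(2,2,2),\qquad(0,3,3),\qquad(1,1,4),\qquad(0,2,4).$$
The list in [5] contains only the first three.

The difference can be exponential. For $n=3q+1$ and $\mathcal X=\{0,1,4,7,\dots,n\}$, that list has $2q+1$ games, while Proposition 1 gives at least $3^q$ for a suitable $\sigma$. Theorem 4 bounds the number by $\binom nm$, so its maximum for $n$ players is $2^{\Theta(n)}$.

### 4.2. Symmetric positive extensions

For positive games, $G(x,t)=\binom xt$, the coordinates are the dividends, and admissibility means just $t_i\le x_i$ for all $i$. The following case was used in [5, Example 1] to illustrate the difficulty of this class.

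**Example 2.** Let $n=4$ and $\mathcal X=\{0,2,4\}$, with $\sigma(2)=a$ and $\sigma(4)=b$. By Theorem 2, a symmetric positive extension exists if and only if $0\le2a\le b$. The even admissible pairs are $\{1,2\}$ and $\{2,3\}$, and the only odd one is $\{1,4\}$. Theorem 3 gives the exact ranges
$$\max\Big\{0,\frac{6a-b}8\Big\}\le s(1)\le\frac a2,\qquad \frac{3a}2\le s(3)\le\min\Big\{\frac{6a+3b}8,\frac{6a+b}4\Big\}.$$

## 5. Convex extensions

We now drop the requirement that extensions be symmetric. Throughout this section,
$$\mathcal K=\{S\subseteq N:\ |S|\in\mathcal X\}. \tag{4}$$
For symmetric extensions, this assumption makes no difference, since they depend only on $\mathcal X$ and $\sigma$.

### 5.1. Description along a chain

Fix coalitions $\emptyset=A_0\subset A_1\subset\dots\subset A_m=N$ with $|A_i|=x_i$, and put $N_i=A_i\setminus A_{i-1}$.

**Definition 3.** The *$i$-th layer* of a game $w$ is the game on $N_i$ given by $R\mapsto w(A_{i-1}\cup R)-w(A_{i-1})$.

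**Theorem 5.** *Let $v$ be symmetric and satisfy (4). Games $u_1,\dots,u_m$ on $N_1,\dots,N_m$ are the layers of some convex extension of $v$ if and only if*

1. *each $u_i$ is convex and $u_i(N_i)=\sigma(x_i)-\sigma(x_{i-1})$, and*
2. *for $i<m$, every marginal contribution of $u_i$ is at most every marginal contribution of $u_{i+1}$.*

The proof extends each layer by convolution with an additive function. This is a standard operation [8, 21], and a similar extension from a sublattice is used for matroids in [1]. The point here is that the extended layers depend only on coalition size on all of $\mathcal K$.

*Proof.* Let $w\in C^n(v)$. Its layers clearly satisfy the first condition. For $a\in N_i$ and $b\in N_{i+1}$, the coalitions $A_i$ and $(A_i\setminus a)\cup b$ have the same worth. Therefore
$$w(A_i)-w(A_i\setminus a)=w((A_i\setminus a)\cup b)-w(A_i\setminus a)\le w(A_i\cup b)-w(A_i).$$
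The left side is the largest contribution of $a$ in layer $i$. The right side is the smallest contribution of $b$ in layer $i+1$. This gives the second condition.

Conversely, suppose that both conditions hold. Choose real numbers $\lambda_0\le\dots\le\lambda_m$ such that all marginal contributions of $u_i$ lie in $[\lambda_{i-1},\lambda_i]$. Put $c_i=\lambda_i-\lambda_{i-1}$ and
$$f_i(S)=u_i(S\cap N_i)-\lambda_{i-1}|S\cap N_i|+c_i|S\setminus A_i|.$$
This is a convex game on $N$ with marginal contributions in $[0,c_i]$.

Let $\mathcal L$ consist of the coalitions $S$ with $A_{j-1}\subseteq S\subseteq A_j$ for some $j$. This family is closed under unions and intersections, and each of its members is comparable with every $A_j$. Define
$$g_i(T)=\max_{S\in\mathcal L}\big(f_i(S)-c_i|S\setminus T|\big),\qquad T\subseteq N.$$
We establish four properties of $g_i$.

**(a) The function $g_i$ is convex.** Checking one player at a time gives
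$$|S\setminus T|+|S'\setminus T'|\ \ge\ |(S\cup S')\setminus(T\cup T')|+|(S\cap S')\setminus(T\cap T')| .$$
Let $S$ and $S'$ attain the maxima for $T$ and $T'$. Use $S\cup S'$ as a candidate for $T\cup T'$, and $S\cap S'$ as a candidate for $T\cap T'$. The displayed inequality and the convexity of $f_i$ give the claim.

**(b) If $T\in\mathcal L$, then $g_i(T)=f_i(T)$.** For every $S$,
$$f_i(S)\le f_i(S\cap T)+c_i|S\setminus T|\le f_i(T)+c_i|S\setminus T|,$$
with equality for $S=T$.

**(c) If $|T|\le x_{i-1}$, then $g_i(T)=0$.** Every $S\in\mathcal L$ is comparable with $A_{i-1}$, and $f_i$ vanishes on the subsets of $A_{i-1}$. Hence
$$f_i(S)\le c_i\max\{0,|S|-x_{i-1}\}\le c_i|S\setminus T|,$$
with equality for $S=\emptyset$.

**(d) If $|T|\ge x_i$, then $g_i(T)=f_i(A_i)+c_i(|T|-x_i)$.** Every $S\in\mathcal L$ is comparable with $A_i$. Hence
$$f_i(S)\le f_i(A_i)+c_i\max\{0,|S|-x_i\}\le f_i(A_i)+c_i(|T|-x_i)+c_i|S\setminus T|,$$
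with equality for $S=N$.

Now set
$$w(T)=\lambda_0|T|+\sum_{i=1}^mg_i(T).$$
By (a) and (c), $w$ is a convex game. For $R\subseteq N_j$, property (b) gives
$$w(A_{j-1}\cup R)-w(A_{j-1})=\Big(\lambda_0+\sum_{i<j}c_i\Big)|R|+u_j(R)-\lambda_{j-1}|R|=u_j(R).$$
Thus $w$ has the prescribed layers, and $w(A_j)=\sigma(x_j)$ by the first condition. Finally, if $|T|=x_j$, then (c) or (d) applies to each $g_i$. It follows that $w(T)=w(A_j)=\sigma(x_j)$. ∎

The slope $\mu_i$ is an average of marginal contributions of the $i$-th layer. So $C^n(v)\ne\emptyset$ forces $\mu_1\le\dots\le\mu_m$, and by Theorem 1 this condition is also sufficient.

### 5.2. The lower game and the upper game

For $t\in\mathcal X$, put $L(t)=U(t)=\sigma(t)$. For $t=x_{i-1}+p=x_i-q$ with $p,q>0$, put
$$\begin{aligned}L(t)&=\max\{\sigma(x_{i-1})+p\mu_{i-1},\ \sigma(x_i)-q\mu_{i+1}\},\\ U(t)&=\min\{\sigma(x_{i-1})+p\mu_{i+1},\ \sigma(x_i)-q\mu_{i-1}\}.\end{aligned}$$
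These numbers are finite because $m\ge2$.

**Theorem 6.** *Let $v$ be symmetric and $C^n$-extendable, and let it satisfy (4). The lower and the upper game of $C^n(v)$ are*
$$\underline v(S)=L(|S|),\qquad\overline v(S)=U(|S|).$$
*With $\underline s$ and $\overline s$ as in Theorem 1, we have $L=\underline s$ and*
$$\sum_{t=0}^n\big(U(t)-L(t)\big)=2\sum_{t=0}^n\big(\overline s(t)-\underline s(t)\big). \tag{5}$$

*Proof.* Let $|S|=t=x_{i-1}+p=x_i-q$ with $p,q>0$, and choose the chain so that $A_{i-1}\subset S\subset A_i$. A number $z$ lies in $[L(t),U(t)]$ if and only if both
$$\alpha=\frac{z-\sigma(x_{i-1})}p\qquad\text{and}\qquad\beta=\frac{\sigma(x_i)-z}q$$
lie between $\mu_{i-1}$ and $\mu_{i+1}$.

Suppose that $z=w(S)$ for some $w\in C^n(v)$. Then $\alpha$ and $\beta$ are averages of marginal contributions of the $i$-th layer. By Theorem 5, these contributions lie between $\mu_{i-1}$ and $\mu_{i+1}$.

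Conversely, let $z\in[L(t),U(t)]$. Let $u_i$ be the additive game with weight $\alpha$ on each player of $S\setminus A_{i-1}$ and weight $\beta$ on each player of $A_i\setminus S$. For $j\ne i$, let $u_j(R)=\mu_j|R|$. Theorem 5 gives a convex extension with $w(S)=z$.

The identity $L=\underline s$ is immediate. To prove (5), put $t'=x_{i-1}+x_i-t$, which exchanges $p$ and $q$. Then
$$U(t)+L(t')=\sigma(x_{i-1})+\sigma(x_i)=\overline s(t)+\overline s(t').$$
Summing over all unknown sizes gives $\sum_t(U(t)+L(t))=2\sum_t\overline s(t)$, which is equivalent to (5). ∎

The same formulas give sharp average bounds when the known values are not symmetric.

**Corollary 2.** *Let $v$ be any $C^n$-extendable incomplete game satisfying (4). Let $\sigma(x)$ be the mean of $v$ over the coalitions of size $x\in\mathcal X$, and define $L$ and $U$ from $\sigma$. Then $C^n(v)$ is bounded, and for every $t$,*
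$$L(t)\le\binom nt^{-1}\sum_{|S|=t}\underline v(S)\le\binom nt^{-1}\sum_{|S|=t}\overline v(S)\le U(t).$$
*Both outer inequalities are equalities when $v$ is symmetric.*

*Proof.* For each $S$ of size $t$, choose any $w_S\in C^n(v)$. Fix a coalition $S_0$ of size $t$, and average over the permutations $\pi$ of $N$:
$$w(T)=\frac1{n!}\sum_\pi w_{\pi(S_0)}(\pi(T)).$$
This game is convex and equals $\sigma(|T|)$ on $\mathcal K$. Its value at $S_0$ is the mean of the numbers $w_S(S)$. By Theorem 6, this mean lies in $[L(t),U(t)]$. Varying a single $w_S$ proves boundedness. Choosing each $w_S$ to minimise or to maximise $w_S(S)$ proves the inequalities. The last claim is Theorem 6. ∎

### 5.3. Extreme games and cores

The extreme games of $C^n(v)$ can be far more numerous than those of $C^n_\sigma(v)$. Let $\rho(\ell)$ be the number of extreme rays of the cone of convex $\ell$-player games that vanish on singletons. Loho, Padrol and Poullot [14] proved that $\rho(\ell)\ge2^{2^{\ell-2}}$ for sufficiently large $\ell$.

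**Proposition 2.** *Under the assumptions of Theorem 6, suppose that $\mu_{i-1}<\mu_i<\mu_{i+1}$. Then $C^n(v)$ has at least $\rho(x_i-x_{i-1})$ extreme games.*

*Proof.* Let $Z$ be the cone of convex games on $N_i$ that vanish on singletons. Map $w\in C^n(v)$ to its $i$-th layer minus the additive game with the same singleton values. This map is linear, so its image is a polytope $Q\subseteq Z$.

For sufficiently small $z\in Z$, Theorem 5 applies to
$$u_i(R)=z(R)+\Big(\mu_i-\frac{z(N_i)}{|N_i|}\Big)|R|,\qquad u_j(R)=\mu_j|R|\quad(j\ne i).$$
Hence $z\in Q$. Each extreme ray of $Z$ therefore contains a nonzero vertex of $Q$. Every vertex of $Q$ is the image of an extreme game. ∎

Nevertheless, the games of Corollary 1 suffice to describe all possible core allocations.

**Corollary 3.** *Under the assumptions of Theorem 6, the union of the cores of all convex extensions is the convex hull of the vectors $(\nabla e(1),\dots,\nabla e(n))$ and their coordinate permutations, where $e$ ranges over the extreme games of $C^n_\sigma(v)$.*

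*Proof.* The union is convex, because the core conditions are jointly linear in the game and the allocation. It contains the listed vectors, since they are marginal vectors of convex extensions.

Conversely, take a marginal vector of some $w\in C^n(v)$, and let $A_i$ consist of the first $x_i$ players to enter. By Theorem 5, its entries on $N_i$ are at most its entries on $N_{i+1}$. Hence its $x_i$ smallest entries sum to $\sigma(x_i)$. After sorting, it is therefore the increment vector of a game in $C^n_\sigma(v)$. So every marginal vector of $w$ lies in the stated convex hull, and so does the core of $w$. ∎

## 6. Conclusion

For symmetric data satisfying (4), the symmetric convex extensions give the exact lower game and the exact set of possible core allocations. Summed over coalition sizes, they cover exactly half of the range of possible worths.

No such factor exists for positive or for 3-monotone games. Let $n=4$ and $\mathcal X=\{0,1,3,4\}$, with $\sigma(1)=0$, $\sigma(3)=1$ and $\sigma(4)=2$. The two third differences of a symmetric extension are $\pm(1-3s(2))$, so 3-monotonicity forces $s(2)=1/3$. However, placing dividend 1 on each of $\{1,2\}$ and $\{3,4\}$ gives a positive extension, as does every relabelling of it. The worth of a pair can thus be 0 or 1.

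We leave open a closed form for the lower and the upper game of all positive extensions of symmetric data. We also leave open the exact growth rate of the largest number of extreme games of $C^n_\sigma(v)$.

## Appendix A. Omitted proofs

*Proof of Lemma 1.* Consider the planar acyclic network with vertices $(j,t)$, where $j\in\{0,\dots,k\}$ is the height and $t\in N$ is the column. It has all vertical arcs $(j+1,t)\to(j,t)$. It has a horizontal arc $(j,t-1)\to(j,t)$ whenever $t\ge2$ and $j<\min(k,t)$.

Label $(j,t)$ by $\nabla^{\min(j,t)}s(t)$. The top labels are $d_t(s)$ and the bottom labels are $s(t)$. Every label below the top is the sum of the labels of its in-neighbours.

A path from $(k,t)$ must first descend to height $\min(k-1,t)$. From there it can move freely down and to the right. Hence there are $G(x,t)$ paths from $(k,t)$ to $(0,x)$, which proves the first part.

A vertex $(j,t)$ with $j,t\ge2$ cannot be reached from $(k,1)$. Its label is therefore a non-negative combination of $d_2,\dots,d_n$. So $s$ is $k$-monotone exactly when these coordinates are non-negative. Such a game is non-negative exactly when also $d_1=s(1)\ge0$. This proves the second part.

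Vertex-disjoint paths from the top to the bottom keep their order. By the Lindström–Gessel–Viennot lemma [9, 10], $\det G[Y,B]$ counts the systems of disjoint paths joining $(k,t_i)$ to $(0,y_i)$ for $i=1,\dots,r$. In particular, it is non-negative.

Let $c_i(j)$ be the last column visited by path $i$ at height $j$. Then
$$t_i=c_i(k)\le c_i(k-1)\le\dots\le c_i(0)=y_i, \tag{6}$$
and the paths are disjoint exactly when
$$c_i(j)<c_{i+1}(j+1)\qquad(i<r,\ 0\le j<k). \tag{7}$$
Condition (6) gives $t_i\le y_i$. For $i>k$, applying (7) $k$ times from $c_{i-k}(0)$ gives $t_i\ge y_{i-k}+k$.

Conversely, assume these inequalities. For $0\le j\le k$, put
$$c_i(j)=\max\{t_i,\ y_{i-j}+j\}\ \text{ if }j<i,\qquad c_i(j)=t_i\ \text{ if }j\ge i.$$
The assumed inequalities give the two equalities in (6). The inequalities in (6) and (7) hold because $t_i$ and $y_i$ increase strictly with $i$. Path $i$ moves horizontally only at heights $j<k$ with $j<i\le t_i$, where the required arcs exist. So a disjoint system exists and the determinant is positive. ∎

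*Proof of Theorem 4(2).* We find one vertex by linear programming and then search the graph of the polytope, as Provan [18] does for network polyhedra. This graph is connected, and its number of edges is at most the square of its number of vertices. It therefore suffices to list the edges at a given vertex $s$ with polynomial delay. Each neighbour is then found by a ratio test.

Let $A=G[X_m,N]$ and $J=J(s)$. For a set $Q$ of columns of $A$, put $\nu(Q)=|Q|-\operatorname{rank}Q$. A *circuit* is a minimal dependent set of columns.

*Edges as circuits.* The feasible directions at $s$ are the nonzero vectors $h\in\ker A$ with $h_t\ge0$ for $t\notin J$. Such a direction enters the relative interior of a face of dimension $\nu(J\cup\operatorname{supp}h)$. If this dimension is one, then $\operatorname{supp}h$ is a circuit.

The kernel vector of a circuit $C$ alternates in sign. To see this, choose $|C|-1$ independent rows of the corresponding submatrix and apply Cramer's rule with Lemma 1(3). Hence the edges at $s$ correspond bijectively to the sets $C$ such that

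- $C$ is a circuit,
- $\nu(J\cup C)=1$, and
- the elements of $C\setminus J$ occupy positions of equal parity in $C$.

*Computing $\nu$.* Both endpoints of $I_i$ increase strictly with $i$, so every system of distinct representatives of $I_1,\dots,I_m$ can be sorted. By Lemma 1(3), the column matroid of $A$ is thus the transversal matroid of these intervals. It is a lattice path matroid; see [3] for these matroids and their circuits.

A maximum matching of $Q$ into the intervals can be found greedily [11]. Scan $Q$ in increasing order, and give each element the first interval that contains it and comes after all intervals already used. The number of unmatched elements is $\nu(Q)$. The scan stores only this number and the last index used.

*Recognising circuits.* We claim that a dependent set $C$ is a circuit if and only if both $C\setminus\min C$ and $C\setminus\max C$ are independent. Necessity is clear.

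For sufficiency, take a circuit $C'\subseteq C$. It contains $\min C$ and $\max C$, and by Hall's theorem it meets exactly $|C'|-1$ intervals. Any two consecutive elements of $C'$ lie in a common interval. Otherwise, $C'$ would split into two independent parts meeting disjoint families of intervals, and would itself be independent. No interval contains another, so none lies strictly between two consecutive elements of $C'$. Hence $C$ meets the same $|C'|-1$ intervals. Independence of $C\setminus\min C$ now gives $|C|\le|C'|$, so $C=C'$.

*Listing the edges.* Scan $t=1,\dots,n$ and decide at each step whether $t\in C$. By the preceding paragraphs, the three conditions on $C$ can be checked deterministically with a constant number of counters, each bounded by $n$. The required sets therefore correspond bijectively to the accepting paths in a layered graph of polynomial size. Delete the states from which no accepting state can be reached. A depth-first search then lists the paths with polynomial delay. ∎
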